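# FEJÉR MONOTONE INERTIAL ACCELERATION FOR NONEXPANSIVE FIXED POINT AND MONOTONE VARIATIONAL INEQUALITY PROBLEMS IN FINITE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternated inertia is meant to speed up an iteration without destroying its Fejér monotonicity. We determine how much speed is compatible with that property when the constants may grow polynomially with the dimension. For fixed points of nonexpansive operators on $\mathbb R^d$, we give an explicit multi-step inertial method that is Fejér monotone at every step and has last-iterate residual $O(\sqrt d\,N^{-3/4})$. No error bound is assumed. Conversely, consider deterministic Fejér monotone methods that evaluate the operator within a fixed multiple of the residual from the current iterate. Every such method has worst-case residual $\Omega(N^{-3/4})$ in dimension $O(\log^3N)$, and any exponent larger than $3/4$ costs a factor exponential in $d$. A version with Tseng's correction solves monotone Lipschitz variational inequalities at the same rate, up to a logarithmic factor.

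*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J25, 65K15, 90C60.

*Keywords:* Variational inequality problem, fixed point, Fejér monotonicity, inertial method, Tseng method, oracle complexity.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space of dimension $d\in\mathbb N\cup\{\infty\}$. Given a nonempty closed convex set $\mathcal G\subset\mathcal H$ and an operator $\mathcal K:\mathcal H\to\mathcal H$, the variational inequality problem (VIP) is:

$$\text{find }u\in\mathcal G\quad\text{such that}\quad\langle\mathcal Ku,v-u\rangle\ge0,\ \ \forall v\in\mathcal G.\tag{1.1}$$

If $\mathcal K$ is monotone and Lipschitz, the solution set $\mathcal V$ is the fixed point set of a resolvent. Then (1.1) is a special case of the problem

$$\text{find }u\in F(T)=\{u:Tu=u\},\tag{1.2}$$

where $T$ is firmly nonexpansive. The fixed point problem for any nonexpansive $S$ also has this form, with $T=(I+S)/2$.

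The iteration $u_{m+1}=Tu_m$ and the methods of Korpelevich [12] and Tseng [20] are *Fejér monotone*: no iteration increases the distance to any solution. Their standard residual estimate after $N$ iterations has order $N^{-1/2}$. For the first method, Gu and Yang [6] showed that this order is attained already in the plane.

Inertial extrapolation [1] is a common attempt to do better, but it loses Fejér monotonicity. Mu and Peng [14] recovered the property along even iterates by applying the basic step to

$$w_m=\begin{cases}u_m,&m\text{ even},\\ u_m+\theta_m(u_m-u_{m-1}),&m\text{ odd}.\end{cases}\tag{1.3}$$

This idea was developed by Iutzeler and Hendrickx [9] and by Shehu and Iyiola [18]. Ofem, Mebawondu, Agbonkhese, Ugwunnadi and Narain [15] combined it with a relaxed Tseng step for fixed point and variational inequality problems, and reported faster convergence in experiments.

Rule (1.3), however, does not improve the worst-case order. Take $\mathcal G=\mathcal H=\mathbb C$ and $\mathcal Ku=i\omega u$, and let the basic step be the resolvent or Tseng's step, with step size $1$. For every choice of real $\theta_m$, the difference $w_{m+1}-w_m$ is a real multiple of $(\omega+i)w_m$. Hence $|w_{m+1}|^2\ge|w_m|^2/(1+\omega^2)$. For $\omega=N^{-1/2}$ we get $|\mathcal Kw_m|\ge|w_1|/\sqrt{eN}$ for all $m\le N$.

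Faster methods are known when Fejér monotonicity is dropped. Halpern's iteration has residual $O(1/N)$ [13], which is optimal in high dimension [16]; see [22] for recent developments. In finite dimension, ellipsoid methods converge geometrically [8]. If Fejér monotonicity is kept, the length estimate for self-contracted curves [5] yields a best-iterate bound $C_d/N$ (Remark 5.6), but $C_d$ grows at least exponentially with $d$. This leaves the following question.

**Question:** Can inertia improve the order $N^{-1/2}$ while preserving Fejér monotonicity, with a constant polynomial in the dimension? If so, what is the best exponent?

We show that it can, and that the best exponent is $3/4$. Let $R$ be the initial distance to the solution set.

1. Algorithm 3.2 uses one evaluation of $T$ per iteration and needs neither $d$ nor $R$. All its points, including the extrapolated ones, form a single Fejér monotone sequence. For every $m$ it satisfies (Theorem 4.4)
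$$\|w_m-Tw_m\|\le CR\min\{m^{-1/2},\sqrt d\,m^{-3/4}\}.$$
2. In dimension $O(\log^3N)$ there is a linear $T$ on which every deterministic Fejér monotone method with local evaluations (Definition 5.1) keeps a residual of order at least $RN^{-3/4}$ for $N$ evaluations. For these methods, a bound $C(d)RN^{-a}$ with $a>3/4$ forces $C(d)$ to be exponential (Theorem 5.4 and Corollary 5.5). Memory and adaptivity are unrestricted.
3. For monotone Lipschitz VIPs, the first result holds with $O(\log m)$ projections in iteration $m$ (Theorem 6.1).

Our upper bounds require nonexpansiveness or monotonicity. They are not claimed for the larger demimetric and quasi-monotone classes considered in [15].

Section 2 collects the tools, and Section 3 states the algorithm. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats variational inequalities, and Section 7 concludes.

## 2. Preliminaries

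The letters $c,C$ denote positive absolute constants, unless a subscript indicates a dependence. We write $t_+=\max\{t,0\}$, and $P_{\mathcal G}$ is the metric projection onto $\mathcal G$.

**Definition 2.1.** An operator $T:\mathcal H\to\mathcal H$ is *firmly nonexpansive* if
$$\|Tx-Ty\|^2+\|(I-T)x-(I-T)y\|^2\le\|x-y\|^2,\quad\forall x,y\in\mathcal H.$$
A sequence $\{x_m\}$ is *Fejér monotone* with respect to a set $\Gamma$ if $\|x_{m+1}-p\|\le\|x_m-p\|$ for all $m$ and all $p\in\Gamma$.

We use the following facts from [3]. The operator $T$ is firmly nonexpansive if and only if $I-T$ is, and if and only if $2T-I$ is nonexpansive. Metric projections and resolvents of maximal monotone operators are firmly nonexpansive, and the class is closed under convex combinations. If $\{x_m\}$ is Fejér monotone with respect to $F(T)\ne\emptyset$ and $x_m-Tx_m\to0$, then $\{x_m\}$ converges weakly to a point of $F(T)$.

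If $U$ is a composition of two firmly nonexpansive operators, adding their defining inequalities gives
$$\|Ux-Uy\|^2+\tfrac12\|(x-y)-(Ux-Uy)\|^2\le\|x-y\|^2.\tag{2.1}$$

**Lemma 2.2.** ([10]) *A nonexpansive map from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

**Lemma 2.3.** ([7]) *If $X$ is the average of $k$ independent random variables with values in $[-\beta,\beta]$, then $\mathbb P(X\le\mathbb EX-t)\le\exp(-kt^2/(2\beta^2))$ for $t>0$.*

The next lemma is a form of Welch's bound [21]. It is the only place where the dimension enters the upper bound.

**Lemma 2.4.** *For $a_1,\dots,a_k\in\mathbb R^d$, we have $\big(\sum_i\|a_i\|\big)^2\le d\sum_{i,l}|\langle a_i,a_l\rangle|$.*

*Proof.* Discard the zero vectors and put $M=\sum_ia_ia_i^{\top}/\|a_i\|$. Then $\operatorname{tr}M=\sum_i\|a_i\|$ and
$$\operatorname{tr}M^2=\sum_{i,l}\frac{\langle a_i,a_l\rangle^2}{\|a_i\|\|a_l\|}\le\sum_{i,l}|\langle a_i,a_l\rangle|.$$
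The claim follows from $(\operatorname{tr}M)^2\le d\operatorname{tr}M^2$. □

## 3. Proposed algorithm

**Assumption 3.1.** *The operator $T:\mathcal H\to\mathcal H$ is firmly nonexpansive and $\Gamma=F(T)$ is nonempty.*

**Algorithm 3.2. Initialization Step:** *Choose $u_1\in\mathcal H$ and put $\alpha=1/100$. At iteration $m\ge1$, let $n$ be the power of two with $n\le m<2n$.*

**Step 1:** *For $n\le j<m$, put $\theta_{m,j}=0$ if $u_{j+1}=u_j$. Otherwise put*
$$\theta_{m,j}=\min\left\{1,\ \frac{\big(\|u_{j+1}-u_m\|^2-\|u_j-u_m\|^2\big)_+}{2\|u_{j+1}-u_j\|^2}\right\}.\tag{3.1}$$

**Step 2:** *Compute*
$$w_m=u_m+\frac\alpha n\sum_{j=n}^{m-1}\theta_{m,j}(u_{j+1}-u_j).\tag{3.2}$$

**Step 3:** *Put $u_{m+1}=Tw_m$. More generally, with $r_m=\|w_m-Tw_m\|$, take any $u_{m+1}$ such that*
$$\|u_{m+1}-Tw_m\|\le\frac\alpha nr_m,\qquad\|u_{m+1}-p\|^2\le\|w_m-p\|^2-\tfrac12r_m^2,\ \ \forall p\in\Gamma.\tag{3.3}$$

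**Remark 3.3.** (1) The exact step satisfies (3.3). The general form is needed only in Section 6.

(2) An earlier step $u_j\to u_{j+1}$ shows that every solution is at least as close to $u_{j+1}$ as to $u_j$. If $u_m$ lies on the wrong side of the corresponding bisector, the algorithm repeats a small fraction of that step. Thus (3.2) is a truncated simultaneous projection in the manner of Cimmino [4]. The reuse of earlier half-spaces is also familiar from level methods [11].

(3) The iterations $n\le m<2n$ form a *stage*. The iterates of the current stage are stored, and Steps 1 and 2 take $O(md)$ arithmetic operations.

## 4. Convergence analysis

Assumption 3.1 holds throughout this section. Put $p^*=P_\Gamma u_1$ and $R=\|u_1-p^*\|$.

We first study one stage of length $n$. **Within this stage we shift the indices**, so that its iterates are $u_0,\dots,u_n$. Put $\delta_j=u_{j+1}-u_j$ and $e_m=u_{m+1}-Tw_m$, and define
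$$s_j(x)=\tfrac12\big(\|u_{j+1}-x\|^2-\|u_j-x\|^2\big)=\Big\langle\delta_j,\frac{u_j+u_{j+1}}2-x\Big\rangle,$$
$$\varphi_j(x)=\max_{0\le\theta\le1}\Big(\theta s_j(x)-\frac{\theta^2}2\|\delta_j\|^2\Big),\qquad\Phi_m=\frac\alpha n\sum_{j<m}\varphi_j.$$
The maximum is attained at $\theta_j(x)=\min\{1,s_j(x)_+/\|\delta_j\|^2\}$, where $\theta_j=0$ if $\delta_j=0$. Directly from the definition,
$$s_j(x)_+-\tfrac12\|\delta_j\|^2\le\varphi_j(x)\le s_j(x)_+,\qquad\varphi_j(x)\ge\tfrac12\theta_j(x)^2\|\delta_j\|^2.\tag{4.1}$$

Step 2 reads $w_m=\Pi_mu_m$, where
$$\Pi_mx=x+\frac\alpha n\sum_{j<m}\theta_j(x)\delta_j.$$
The vector $-\theta_j(x)\delta_j$ is the projection of $x-(u_j+u_{j+1})/2$ onto the segment $[0,-\delta_j]$. So $I-\Pi_m$ is a convex combination of firmly nonexpansive maps, one of which is the zero map. Hence $\Pi_m$ is firmly nonexpansive.

For every $x$,
$$\theta_j(u_m)\langle\delta_j,u_m-x\rangle=\theta_j(u_m)\big(s_j(x)-s_j(u_m)\big)\le\varphi_j(x)-\varphi_j(u_m).$$
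Summing over $j$ gives the first inequality below. The second follows from (4.1) and the Cauchy–Schwarz inequality:
$$\langle w_m-u_m,u_m-x\rangle\le\Phi_m(x)-\Phi_m(u_m),\qquad\|w_m-u_m\|^2\le2\alpha\Phi_m(u_m).\tag{4.2}$$

**Lemma 4.1.** *For every $p\in\Gamma$, we have $\|u_{m+1}-p\|\le\|w_m-p\|\le\|u_m-p\|$. Moreover,*
$$\sum_{m<n}\Phi_m(u_m)\le R^2,\qquad\sum_{m<n}\|\delta_m\|^2\le5R^2,\qquad r_m\le R.\tag{4.3}$$

*Proof.* Suppose inductively that $s_j(p)\le0$ for $j<m$. Then $\Phi_m(p)=0$, and (4.2) gives
$$\|w_m-p\|^2\le\|u_m-p\|^2-(2-2\alpha)\Phi_m(u_m).$$
Together with (3.3), this yields
$$\|u_{m+1}-p\|^2\le\|u_m-p\|^2-\Phi_m(u_m)-\tfrac12r_m^2.$$
In particular $s_m(p)\le0$, which completes the induction.

The argument applies to every stage, so all iterates lie within distance $R$ of $p^*$. Summation gives $\sum_m(\Phi_m(u_m)+r_m^2/2)\le R^2$. Also,
$$\|\delta_m\|^2\le4\alpha\Phi_m(u_m)+2(1+\alpha)^2r_m^2\le5\big(\Phi_m(u_m)+\tfrac12r_m^2\big).$$
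Finally, $r_m\le\|w_m-p^*\|\le R$ because $I-T$ is nonexpansive. □

The next lemma shows that the displacements $\delta_m$ change slowly. Since $w_0=u_0$, the first residuals of this stage and of the next one are
$$\varepsilon=\|u_0-Tu_0\|,\qquad\varepsilon^+=\|u_n-Tu_n\|.$$

**Lemma 4.2.** *The following statements hold.*

1. *$r_m\le2\varepsilon$ for all $m<n$, and $\varepsilon^+\le2\varepsilon$.*
2. *If $\|\delta_m\|\le\varepsilon/3$ for some $m<n$, then $\varepsilon^+\le\varepsilon/2$.*
3. *$\sum_{m=0}^{n-2}\|\delta_{m+1}-\delta_m\|\le2\varepsilon\sqrt n$.*

*Proof.* Let $D=\max_{m<n}\|\delta_m\|$. Since $\|w_m-u_m\|\le\alpha D$ and $\|e_m\|\le\alpha r_m$,
$$r_m\le\frac{\|\delta_m\|+\alpha D}{1-\alpha}.\tag{4.4}$$
In particular $r_m\le 2D$, so $\|e_m\|\le2\alpha D/n$.

For $m\le n-2$, put $\delta_m'=T\Pi_mu_{m+1}-T\Pi_mu_m$. Then $\|\delta'_m\|\le\|\delta_m\|$. Since $\|\Pi_{m+1}x-\Pi_mx\|\le\alpha D/n$ for all $x$,
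$$\|\delta_{m+1}-\delta_m'\|\le\frac{\alpha D}n+\|e_m\|+\|e_{m+1}\|\le\frac D{20n}.\tag{4.5}$$
Consequently,
$$\|\delta_l\|\le\|\delta_m\|+D/20\qquad(m\le l<n).\tag{4.6}$$
As $\|\delta_0\|\le1.01\varepsilon$, it follows that $D\le1.1\varepsilon$. Then (4.4) gives $r_m\le1.13\varepsilon$.

Both $T$ and $I-T$ are nonexpansive, so
$$\varepsilon^+\le\|Tw_{n-1}-T^2w_{n-1}\|+\|e_{n-1}\|\le1.01\,r_{n-1}.$$
This proves (1). Combined with (4.4) and (4.6), it gives $\varepsilon^+\le1.03(\|\delta_m\|+0.066\varepsilon)$ for every $m<n$, which proves (2).

By (2.1) and (4.5),
$$\|\delta_m-\delta_m'\|^2\le2\big(\|\delta_m\|^2-\|\delta'_m\|^2\big)\le2\big(\|\delta_m\|^2-\|\delta_{m+1}\|^2\big)+\frac{D^2}{5n}.$$
The sum over $m$ is at most $2.2D^2$. The Cauchy–Schwarz inequality and (4.5) now give
$$\sum_m\|\delta_{m+1}-\delta_m\|\le\sqrt{2.2\,n}\,D+D/20\le2\varepsilon\sqrt n.\qquad\square$$

We come to the main estimate. It says that the squared distance from the trajectory to one of its own points has total variation $O(R^2)$, on average over that point.

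**Lemma 4.3.** *We have $V:=\sum_{j,l=0}^{n-1}|s_j(u_l)|\le500\,nR^2$.*

*Proof.* Put $\rho_{i,l}=\frac12\|u_i-u_l\|^2\in[0,2R^2]$, so that $s_j(u_l)=\rho_{j+1,l}-\rho_{j,l}$. Write $V=V_-+V_+$, where $V_-$ contains the terms with $j<l$.

For fixed $l$, we have $\sum_{j<l}s_j(u_l)=-\rho_{0,l}$. Using $|t|=2t_+-t$, (4.1) and (4.3), we obtain
$$\sum_{j<l}|s_j(u_l)|\le\frac{2n}\alpha\Phi_l(u_l)+5R^2+2R^2.$$
Summing over $l$ gives
$$V_-\le207\,nR^2.\tag{4.7}$$

To estimate $V_+$, consider the increments $\Delta_{i,l}=\rho_{i+1,l+1}-\rho_{i,l}$ for $0\le i<l<n$. By (4.2),
$$\begin{aligned}\tfrac12\|w_i-w_l\|^2-\rho_{i,l}&\le\langle w_i-u_i,u_i-u_l\rangle+\langle w_l-u_l,u_l-u_i\rangle\\&\quad+\|w_i-u_i\|^2+\|w_l-u_l\|^2\\&\le\Phi_i(u_l)+\Phi_l(u_i).\end{aligned}$$
Nonexpansiveness of $T$ gives $\|u_{i+1}-u_{l+1}\|\le\|w_i-w_l\|+2\alpha R/n$. Both distances are at most $2R$, so
$$\Delta_{i,l}\le\Phi_i(u_l)+\Phi_l(u_i)+4\alpha R^2/n.$$
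By (4.1), $0\le\Phi_i(u_l)\le\frac\alpha n\sum_{j<n}|s_j(u_l)|$. Therefore
$$\sum_{i<l}(\Delta_{i,l})_+\le\alpha V+2\alpha nR^2.$$
For each fixed value of $l-i$, the increments $\Delta_{i,l}$ telescope to a number that is at least $-2R^2$. Hence
$$\sum_{i<l}|\Delta_{i,l}|\le2\alpha V+3nR^2.\tag{4.8}$$

Finally, $\Delta_{i,l}=s_i(u_l)+s_l(u_{i+1})$. The numbers $|s_l(u_{i+1})|$ with $i<l$ are all the terms of $V_+$ except the $n$ terms $|s_j(u_0)|\le2R^2$. Thus
$$V_+\le2nR^2+V_-+\sum_{i<l}|\Delta_{i,l}|.$$
By (4.7) and (4.8), $V\le419\,nR^2+V/50$, and the lemma follows. □

We now return to the original numbering.

**Theorem 4.4.** *Let Assumption 3.1 hold, and let $\{u_m\}$ and $\{w_m\}$ be generated by Algorithm 3.2. Then the sequence $u_1,w_1,u_2,w_2,\dots$ is Fejér monotone with respect to $\Gamma$ and converges weakly to a point of $\Gamma$. For every $m\ge1$,*
$$\|w_m-Tw_m\|\le CR\min\big\{m^{-1/2},\ \sqrt d\,m^{-3/4}\big\},\tag{4.9}$$
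*where $R=\operatorname{dist}(u_1,\Gamma)$ and $C$ is an absolute constant.*

*Proof.* Fejér monotonicity was proved in Lemma 4.1. Put
$$b(n)=R\min\{7n^{-1/2},\ 1000\sqrt d\,n^{-3/4}\}.$$
We claim that every stage satisfies
$$\varepsilon^+\le\varepsilon/2\qquad\text{or}\qquad\varepsilon\le b(n).\tag{4.10}$$

Suppose that the first alternative fails, and use the shifted indices of the stage. By Lemma 4.2(2), $\|\delta_m\|>\varepsilon/3$ for all $m<n$. Then (4.3) gives $\varepsilon\le7R/\sqrt n$. It remains to show $\varepsilon\le1000\sqrt d\,Rn^{-3/4}$. Since $\varepsilon\le R$, we may assume $d<\infty$ and $n\ge400$.

Let $\tau=\lfloor\sqrt n/20\rfloor\ge\sqrt n/40$. For $0\le l<n-\tau$, put
$$a_l=\frac{u_{l+\tau}-u_l}\tau=\frac1\tau\sum_{j=l}^{l+\tau-1}\delta_j.$$
Then $\|a_l-\delta_l\|\le\sum_{j=l}^{l+\tau-2}\|\delta_{j+1}-\delta_j\|$. By Lemma 4.2(3),
$$\sum_l\|a_l\|\ge\frac{(n-\tau)\varepsilon}3-2\tau\varepsilon\sqrt n\ge\frac{n\varepsilon}5.\tag{4.11}$$

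On the other hand, $\tau\langle\delta_j,a_l\rangle=s_j(u_l)-s_j(u_{l+\tau})$. Each $\delta_j$ occurs in at most $\tau$ of the averages $a_i$. So Lemma 4.3 gives
$$\sum_{i,l}|\langle a_i,a_l\rangle|\le\sum_{j,l}|\langle\delta_j,a_l\rangle|\le\frac{2V}\tau\le40000\sqrt n\,R^2.\tag{4.12}$$
By Lemma 2.4, (4.11) and (4.12), we have $\varepsilon^2\le10^6dR^2n^{-3/2}$. This proves (4.10).

In the original numbering, $\varepsilon=r_n$ and $\varepsilon^+=r_{2n}$. By (4.10) and Lemma 4.2(1),
$$r_{2n}\le\max\{r_n/2,\ 2b(n)\}.$$
Since $r_1\le b(1)$ and $b(n)\le2b(2n)$, induction gives $r_n\le4b(n)$ for every power of two $n$. For $n\le m<2n$, Lemma 4.2(1) then yields $r_m\le8b(n)\le16b(m)$, which is (4.9).

Finally, $r_m\to0$ and $\|u_{m+1}-w_m\|\le2r_m$. Weak convergence follows from the facts recalled in Section 2. □

## 5. Optimality of the exponent

**Definition 5.1.** A *method* on $\mathbb R^d$ starts from a given point $w_1$. At step $m$ it chooses $v_m$, receives $Tv_m$, and chooses $w_{m+1}$. Each choice is a deterministic function of $w_1$ and the values already received.

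The method is *Fejér monotone* if $\{w_m\}$ is Fejér monotone with respect to $F(T)$ for every firmly nonexpansive $T$ with $F(T)\neq\emptyset$. It is *$\Lambda$-local* if, for every such $T$ and every $m$,
$$\|v_m-w_m\|\le\Lambda\|w_m-Tw_m\|.$$

The choice $w_{m+1}=w_m$ is allowed, so an iteration may use several evaluations. Algorithm 3.2 with exact steps is $0$-local. The methods of Korpelevich and Tseng, applied to $\mathcal K=I-T$ on $\mathcal G=\mathbb R^d$ with step size at most $1$, are $1$-local.

Some locality is necessary for a lower bound. Without it, a method could run an arbitrary algorithm at the points $v_m$ while keeping $w_m$ fixed.

Call $z$ *consistent* with an evaluation at $v$ if $\langle v-Tv,Tv-z\rangle\ge0$.

**Lemma 5.2.** *Run a Fejér monotone method on a firmly nonexpansive $T$. If $z$ is consistent with the evaluations at $v_1,\dots,v_m$, then $\|w_{m+1}-z\|\le\|w_m-z\|$.*

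*Proof.* Put $S=2T-I$. For $j\le m$,
$$\|Sv_j-z\|^2=\|v_j-z\|^2-4\langle v_j-Tv_j,Tv_j-z\rangle\le\|v_j-z\|^2.$$
So the assignments $v_j\mapsto Sv_j$ and $z\mapsto z$ define a nonexpansive map on a finite set. Let $\widetilde S$ be an extension given by Lemma 2.2. The operator $\widetilde T=(I+\widetilde S)/2$ is firmly nonexpansive, fixes $z$, and agrees with $T$ at $v_1,\dots,v_m$. The method produces the same $w_1,\dots,w_{m+1}$ on $\widetilde T$, and its Fejér monotonicity there gives the claim. □

We will construct a long curve whose later points remain consistent with all evaluations made near its earlier points. The following lemma keeps the dimension small. Its proof combines random sampling of frequencies, as in [17], with a superposition of scales, as in [2].

**Lemma 5.3.** *Let $\Omega\ge60$, $\beta=\log(4\Omega)$, $B=5\beta$ and $\nu\in\mathbb N$. There is a sum $\psi(s)=\sum_jb_j\sin(\omega_js)$ with at most $\nu\lceil1600\beta^3\rceil$ terms, $b_j>0$ and $0<\omega_j\le1$, such that*
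$$\psi(s)\ge\tfrac14\min\{s,1\}\quad(0\le s\le\Omega^\nu),\tag{5.1}$$
$$\sum_jb_j\omega_j\le8,\qquad\sum_j\frac{b_j}{\omega_j}\le32B^{\nu-1}\Omega^\nu.\tag{5.2}$$

*Proof.* Let $k=\lceil1600\beta^3\rceil$. Draw $\omega_1,\dots,\omega_k$ independently with density $1/(\beta\omega)$ on $[1/(4\Omega),1]$, and put
$$f(s)=\frac\beta k\sum_{j=1}^k\sin(\omega_js).$$
Then $|f|\le\beta$ and $|f'|\le\beta$.

The sine integral $\operatorname{Si}(s)=\int_0^st^{-1}\sin t\,dt$ satisfies $\operatorname{Si}(s)\le s$ for $s\ge0$ and $\operatorname{Si}(s)\ge0.9$ for $s\ge1$. Hence, for $1\le s\le\Omega$,
$$\mathbb Ef(s)=\operatorname{Si}(s)-\operatorname{Si}\big(s/(4\Omega)\big)\ge0.65.$$
By Lemma 2.3, $\mathbb P(f(s)\le0.6)\le e^{-2\beta}$.

Choose a $1/(10\beta)$-net of $[1,\Omega]$ with at most $10\beta\Omega$ points. Since $10\beta\Omega e^{-2\beta}\le1/4$, we have $f\ge1/2$ on $[1,\Omega]$ with probability at least $3/4$. By Markov's inequality, each of the bounds
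$$\frac\beta k\sum_j\omega_j\le4,\qquad\frac\beta k\sum_j\frac1{\omega_j}\le16\Omega$$
also holds with probability at least $3/4$. Fix a sample with all three properties. By concavity, $f(s)\ge sf(1)\ge s/2$ on $[0,1]$.

Now set
$$\psi(s)=\sum_{i=0}^{\nu-1}B^if(s/\Omega^i).$$
For $0\le s\le1$, all terms are nonnegative and $\psi(s)\ge s/2$. For $\Omega^i\le s\le\Omega^{i+1}$ with $0\le i<\nu$, the terms of index greater than $i$ are nonnegative. Therefore
$$\psi(s)\ge\frac{B^i}2-\frac{\beta B^i}{B-1}\ge\frac14.$$
This proves (5.1). Since $B\le\Omega/2$, the two sums in (5.2) are bounded by $4\sum_{i<\nu}(B/\Omega)^i\le8$ and $16\Omega\sum_{i<\nu}(B\Omega)^i\le32B^{\nu-1}\Omega^\nu$. □

**Theorem 5.4.** *Let $N\ge1$ and $\Lambda\ge0$.*

*(a) If $d\ge C\log^3(2N)$, there are a linear firmly nonexpansive $T$ on $\mathbb R^d$ and a point $w_1$, with $R=\operatorname{dist}(w_1,F(T))>0$, such that every $\Lambda$-local Fejér monotone method satisfies*
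$$\|x-Tx\|\ge\frac{cR}{1+\Lambda}N^{-3/4}\qquad\text{for all }x\in\{w_1,v_1,\dots,w_N,v_N\}.$$

*(b) For every $\eta>0$, the same holds for $d\ge C_\eta\log(2N)$, with right-hand side $c_\eta R(1+\Lambda)^{-1}N^{-3/4-\eta}$.*

*Proof.* Take $\psi$ from Lemma 5.3, with parameters satisfying $\Omega^\nu\ge\sqrt N$. They will be fixed at the end.

**The operator.** Use one copy of $\mathbb C=\mathbb R^2$ for each term of $\psi$. Let $J$ act on the $j$th copy as multiplication by $i\omega_j$, and as zero on any remaining coordinates of $\mathbb R^d$. Then $J$ is skew and $\|J\|\le1$. Define
$$\gamma(t)=\big(\sqrt{b_j/\omega_j}\;e^{i\omega_jt}\big)_j,$$
with the remaining coordinates equal to zero. We have $\gamma'=J\gamma$ and $\|\gamma'\|^2=\psi'(0)\in[1/4,8]$. Hence
$$\tfrac12\le\|\gamma'\|\le3,\qquad\|\gamma''\|\le3,\qquad\langle\gamma'(t+s),\gamma(t)\rangle=-\psi(s).\tag{5.3}$$

Put
$$\sigma=\frac1{576\sqrt N},\qquad\kappa=\frac{4(1+\Lambda)}\sigma,\qquad T=(I-J/\kappa)^{-1},\qquad w_1=\gamma(0).$$
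The resolvent $T$ is firmly nonexpansive, commutes with $J$, and satisfies $x-Tx=-JTx/\kappa$. Since $J$ is skew,
$$\gamma(t)\text{ is consistent with the evaluation at }v\iff\langle\gamma'(t),Tv\rangle\le0.\tag{5.4}$$
Also $F(T)=\ker J$, so $R^2=\|\gamma(0)\|^2\le32B^{\nu-1}\Omega^\nu$.

**The iterates stay near the curve.** We construct $0=t_1\le t_2\le\dots\le t_{N+1}\le\sqrt N$ with two properties:

(i) $\ \|w_m-\gamma(t_m)\|^2+\frac1{16}\sum_{j<m}(t_{j+1}-t_j)^2\le144(m-1)\sigma^2$;

(ii) every $\gamma(t)$ with $t_m\le t\le\sqrt N$ is consistent with the evaluations at $v_1,\dots,v_{m-1}$.

Both hold for $m=1$. Assume that they hold for some $m\le N$. By (i), $\|w_m-\gamma(t_m)\|\le1/48$. So $\|Jw_m\|\le4$ and $\|w_m-Tw_m\|\le4/\kappa$. With $y=Tv_m$, locality gives $\|y-w_m\|\le\sigma$. Consequently,
$$\|y-\gamma(t_m)\|\le\tfrac1{24},\qquad\|Tw_m-\gamma(t_m)\|\le\tfrac1{24}.\tag{5.5}$$

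Consider
$$h(t)=\langle\gamma'(t),y\rangle=\langle\gamma'(t),y-\gamma(t)\rangle=-\tfrac12\frac d{dt}\|y-\gamma(t)\|^2.$$
Starting from $t_m$, and for as long as $h$ remains positive, the distance $\|y-\gamma(t)\|$ decreases. During that time,
$$h'(t)=\langle\gamma''(t),y-\gamma(t)\rangle-\|\gamma'(t)\|^2\le\tfrac3{24}-\tfrac14=-\tfrac18.$$
So there is a first $t_{m+1}\ge t_m$ with $h(t_{m+1})\le0$. Put $\Delta=t_{m+1}-t_m$. If $\Delta>0$, then $h(t)\ge(t_{m+1}-t)/8$ on $[t_m,t_{m+1}]$. In either case,
$$\|y-\gamma(t_{m+1})\|^2\le\|y-\gamma(t_m)\|^2-\Delta^2/8.$$
Using $\|y-w_m\|\le\sigma$ and $\|\gamma(t_{m+1})-\gamma(t_m)\|\le3\Delta$, we get
$$\|w_m-\gamma(t_{m+1})\|^2-\|w_m-\gamma(t_m)\|^2\le-\frac{\Delta^2}8+6\sigma\Delta\le-\frac{\Delta^2}{16}+144\sigma^2.\tag{5.6}$$
By (i) and (5.6), $\sum_{j\le m}(t_{j+1}-t_j)^2\le1/144$. The Cauchy–Schwarz inequality gives $t_{m+1}\le\sqrt N$.

Let $\xi=y-\gamma(t_{m+1})$, so that $\|\xi\|\le1/24$. For $t=t_{m+1}+s\le\sqrt N$ with $s\ge0$, (5.1) and (5.3) give
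$$\begin{aligned}h(t)&=-\psi(s)+h(t_{m+1})+\langle\gamma'(t)-\gamma'(t_{m+1}),\xi\rangle\\&\le-\tfrac14\min\{s,1\}+\tfrac1{24}\min\{3s,6\}\le0.\end{aligned}$$
By (5.4), property (ii) holds for $m+1$. In particular, Lemma 5.2 applies to $z=\gamma(t_{m+1})$ and gives
$$\|w_{m+1}-\gamma(t_{m+1})\|\le\|w_m-\gamma(t_{m+1})\|.$$
Together with (5.6), this proves (i) for $m+1$.

**The residuals.** Let $x\in\{w_m,v_m\}$ with $m\le N$. By (5.3) and (5.5),
$$\|x-Tx\|=\frac{\|JTx\|}\kappa\ge\frac1{3\kappa}\ge\frac{cR}{(1+\Lambda)\sqrt N\,(B^{\nu-1}\Omega^\nu)^{1/2}}.$$

For (a), take $\nu=1$ and $\Omega=60\sqrt N$. For (b), fix $\Omega\ge60$, depending only on $\eta$, such that $B\le\Omega^{4\eta}$. Let $\nu\ge1$ be minimal with $\Omega^\nu\ge\sqrt N$. Then $B^{\nu-1}\Omega^\nu\le\Omega N^{1/2+2\eta}$. In both cases the required dimension $2\nu\lceil1600\beta^3\rceil$ is within the stated bound. □

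**Corollary 5.5.** *Let $a>3/4$ and $\Lambda\ge0$. Suppose that for all $d$ and $N$, some $\Lambda$-local Fejér monotone method guarantees*
$$\min_{m\le N}\|w_m-Tw_m\|\le C(d)\,R\,N^{-a}$$
*for every starting point and every firmly nonexpansive $T$ on $\mathbb R^d$ with a fixed point. Then $C(d)\ge e^{c_ad}$ for all sufficiently large $d$.*

*Proof.* Apply Theorem 5.4(b) with $\eta=(a-3/4)/2$ and $N=\lfloor\frac12e^{d/C_\eta}\rfloor$. It gives $C(d)\ge c_\eta N^\eta/(1+\Lambda)$. □

**Remark 5.6.** If the dependence on $d$ is unrestricted, the exponent $1$ is attainable. Let $Q_m\supset F(T)$ be the polyhedron of points consistent with evaluations at $w_1,\dots,w_m$, and put $w_{m+1}=P_{Q_m}w_m$. This method is $0$-local and Fejér monotone, and $\|w_{m+1}-w_m\|\ge\|w_m-Tw_m\|$.

For $l>m$ we have $w_l\in Q_m$, so $\|w_{m+1}-w_l\|\le\|w_m-w_l\|$. A sequence with this property is called self-contracted. By [5], its length is at most $C_d$ times its diameter. Hence $\min_{m\le N}\|w_m-Tw_m\|\le2C_dR/N$.

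## 6. Application to variational inequality problems

Let $\mathcal K:\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz, let $\mathcal V\ne\emptyset$, and fix $0<\lambda\le1/(2L)$. The resolvent $T=(I+\lambda(\mathcal K+N_{\mathcal G}))^{-1}$, where $N_{\mathcal G}$ is the normal cone operator, satisfies Assumption 3.1 with $\Gamma=\mathcal V$.

We do not evaluate $T$. In Step 3 of Algorithm 3.2, put $q=8+\log_2n$ and compute
$$\begin{cases}v^0=w_m,\quad v^{i+1}=P_{\mathcal G}(w_m-\lambda\mathcal Kv^i)\quad(0\le i<q),\\ u_{m+1}=v^q+\lambda(\mathcal Kv^{q-1}-\mathcal Kv^q).\end{cases}\tag{6.1}$$
For $q=1$ this would be Tseng's step. In general it is a hybrid proximal extragradient step in the sense of Solodov and Svaiter [19].

**Theorem 6.1.** *Under these assumptions, Algorithm 3.2 with (6.1) generates a sequence $u_1,w_1,u_2,w_2,\dots$ that is Fejér monotone with respect to $\mathcal V$ and converges weakly to a point of $\mathcal V$. With $R=\operatorname{dist}(u_1,\mathcal V)$,*
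$$\|w_m-P_{\mathcal G}(w_m-\lambda\mathcal Kw_m)\|\le CR\min\{m^{-1/2},\sqrt d\,m^{-3/4}\}.$$
*The first $m$ iterations use $O(m\log(2m))$ projections and evaluations of $\mathcal K$.*

*Proof.* The map $v\mapsto P_{\mathcal G}(w_m-\lambda\mathcal Kv)$ is a $\frac12$-contraction with fixed point $Tw_m$. Hence $\|v^i-Tw_m\|\le2^{-i}r_m$, and
$$\|u_{m+1}-v^q\|\le\tfrac32\,2^{-q}r_m,\qquad\|u_{m+1}-Tw_m\|\le\tfrac52\,2^{-q}r_m\le\frac\alpha nr_m.$$

Next,
$$w_m-u_{m+1}=(w_m-\lambda\mathcal Kv^{q-1}-v^q)+\lambda\mathcal Kv^q,$$
and the first summand belongs to $N_{\mathcal G}(v^q)$. For $p\in\mathcal V$, monotonicity therefore gives $\langle w_m-u_{m+1},v^q-p\rangle\ge0$. It follows that
$$\begin{aligned}\|w_m-p\|^2-\|u_{m+1}-p\|^2&\ge\|w_m-v^q\|^2-\|u_{m+1}-v^q\|^2\\&\ge\big((1-2^{-q})^2-\tfrac94\,4^{-q}\big)r_m^2\ge\tfrac12r_m^2.\end{aligned}$$
Thus (3.3) holds and Theorem 4.4 applies. The residual in the statement equals $\|v^0-v^1\|\le\frac32r_m$. Each iteration uses $q$ projections and $q+1$ evaluations. □

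**Remark 6.2.** If $T_0$ is firmly nonexpansive, then $\mathcal K=I-T_0$ is monotone and $1$-Lipschitz. So Theorem 5.4 also applies to deterministic Fejér monotone methods for (1.1) on $\mathcal G=\mathbb R^d$ whose trial points lie within $\Lambda\|\mathcal Kw_m\|$ of $w_m$. Scheme (6.1) has this property with $\Lambda=1$. Its exponent is therefore optimal in the sense of Corollary 5.5.

## 7. Conclusion

For nonexpansive fixed point problems and monotone Lipschitz variational inequalities in finite dimension, multi-step inertia improves the worst-case order while preserving Fejér monotonicity at every iterate. Among deterministic Fejér monotone methods with local evaluations, the best exponent compatible with polynomial, or even subexponential, dependence on the dimension is $3/4$.

We have not determined whether the factor $\sqrt d$ can be reduced. The algorithm stores a number of vectors proportional to the iteration count, its constants have not been optimized, and we make no claim about its numerical performance.

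## References

[1] F. Alvarez and H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping,* Set-Valued Anal., **9** (2001), 3–11.

[2] P. Assouad, *Plongements lipschitziens dans $\mathbb R^n$,* Bull. Soc. Math. France, **111** (1983), 429–448.

[3] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces,* 2nd ed., Springer, 2017.

[4] G. Cimmino, *Calcolo approssimato per le soluzioni dei sistemi di equazioni lineari,* La Ricerca Scientifica, **9** (1938), 326–333.

[5] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, *Rectifiability of self-contracted curves in the Euclidean space and applications,* J. Geom. Anal., **25** (2015), 1211–1239.

[6] G. Gu and J. Yang, *Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems,* SIAM J. Optim., **30** (2020), 1905–1921.

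[7] W. Hoeffding, *Probability inequalities for sums of bounded random variables,* J. Amer. Statist. Assoc., **58** (1963), 13–30.

[8] Z. Huang, L. Khachiyan and K. Sikorski, *Approximating fixed points of weakly contracting mappings,* J. Complexity, **15** (1999), 200–213.

[9] F. Iutzeler and J.M. Hendrickx, *A generic online acceleration scheme for optimization algorithms via relaxation and inertia,* Optim. Methods Softw., **34** (2019), 383–405.

[10] M.D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen,* Fund. Math., **22** (1934), 77–108.

[11] K.C. Kiwiel, *The efficiency of subgradient projection methods for convex optimization, Part I: General level methods,* SIAM J. Control Optim., **34** (1996), 660–676.

[12] G.M. Korpelevich, *An extragradient method for finding saddle points and for other problems,* Ekon. Mat. Metody, **12** (1976), 747–756.

[13] F. Lieder, *On the convergence rate of the Halpern-iteration,* Optim. Lett., **15** (2021), 405–418.

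[14] Z. Mu and Y. Peng, *A note on the inertial proximal point method,* Stat. Optim. Inf. Comput., **3** (2015), 241–248.

[15] A.E. Ofem, A.A. Mebawondu, C. Agbonkhese, G.C. Ugwunnadi and O.K. Narain, *Alternated inertial relaxed Tseng method for solving fixed point and quasi-monotone variational inequality problems,* Nonlinear Funct. Anal. Appl., **29** (2024), 131–164.

[16] J. Park and E.K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations,* Proc. 39th International Conference on Machine Learning, 2022.

[17] A. Rahimi and B. Recht, *Random features for large-scale kernel machines,* Adv. Neural Inf. Process. Syst., **20** (2007).

[18] Y. Shehu and O.S. Iyiola, *Projection methods with alternating inertial steps for variational inequalities: Weak and linear convergence,* Appl. Numer. Math., **157** (2020), 315–337.

[19] M.V. Solodov and B.F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator,* Set-Valued Anal., **7** (1999), 323–345.

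[20] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings,* SIAM J. Control Optim., **38** (2000), 431–446.

[21] L.R. Welch, *Lower bounds on the maximum cross correlation of signals,* IEEE Trans. Inform. Theory, **20** (1974), 397–399.

[22] T. Yoon and B. Grimmer, *A theory of composition and duality of extremal optimal fixed-point algorithms,* arXiv:2605.02231 (2026).
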